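# Rigidity and Optimal Expansion of Decentralized Averaging on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean averaging never increases the mean distance between two runs of a decentralized algorithm, however far apart the agents are. On a compact manifold, projected averaging has this property only approximately and only near consensus. We ask whether another communication rule can do better, allowing randomization and arbitrary dependence on all models. On every connected compact manifold without boundary, we prove that an exactly nonexpansive rule can only copy existing models. We then determine the cost of averaging. In dimension at least two, on any network with a spectral gap, the least expansion of a rule that averages configurations of diameter at most $r$ is $1+\Theta(1/\log^2(1/r))$. For lazy bipartite networks with equal self-weights we find the leading constant, which is independent of the manifold and equals $\pi^2/32$ on the even lazy ring. A deterministic rule using one exchange with neighbors attains it.

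## 1 Introduction

Stability analysis bounds generalization error by following two training runs whose datasets differ in one sample (Hardt et al., 2016). For Euclidean decentralized SGD, the resulting bounds can be independent of the network (Richards & Rebeschini, 2020; Le Bars et al., 2024). The reason is that every doubly stochastic matrix $Q$ satisfies

$$\sum_i\Big\|\sum_jQ_{ij}x_j-\sum_jQ_{ij}x_j'\Big\|\le\sum_j\|x_j-x_j'\|.\tag{1}$$

When the models must lie on a manifold $\mathcal M$, as in decentralized PCA, a standard remedy is to project each average onto $\mathcal M$ (Deng & Hu, 2025). Anonymous (2026) analyzes the stability of this method, DPRGD, and of an adapt-then-combine variant. That work shows that projection can expand distances. It recovers (1) up to a factor $1+O(r^2)$ when the agents in each run are within distance $r$ of one another. Maintaining this condition brings the network into both the step restriction and the generalization bound.

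Projection is only one way to restore feasibility. Agents could round their averages at random, discount distant neighbors, or use an intrinsic mean. This raises our question: **can any communication rule on a compact manifold satisfy (1), and how close to (1) can a rule come if it actually averages?**

One rule satisfies (1) in expectation on every metric space: agent $i$ copies the model of agent $j$ with probability $Q_{ij}$. Copying, however, does not average out gradient noise.

**Informal theorem.** *On a connected compact manifold without boundary, every rule that fixes consensus states and satisfies (1) in expectation returns only copies of its inputs. If $\dim\mathcal M\ge2$ and $Q$ is the lazy ring with an even number of agents, the best factor in (1) among rules that perform projected averaging at diameters up to $r$ is*

$$1+\frac{\pi^2+o(1)}{32\log^2(1/r)}\qquad(r\to0).$$

Thus a rule with expansion $1+\epsilon$ can average only at distances exponentially small in $1/\sqrt\epsilon$. Theorems 1–2 are the precise statements. Our contributions are:

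- **Rigidity of nonexpansive rules.** Exact nonexpansiveness forces copying, for both ambient and geodesic distance. This includes flat and negatively curved manifolds, where intrinsic means are locally nonexpansive.
- **The optimal expansion.** We construct a tapered averaging rule and prove a lower bound against all randomized rules. The bounds have the same order on every network with a spectral gap, and the same leading constant on lazy bipartite networks with equal self-weights.
- **Consequences for stability.** Copying yields a stability bound with no network dependence. With identical local datasets, every nonexpansive rule leaves a random agent with exactly the law of single-machine SGD.

### 1.1 Related work

**Decentralized learning on manifolds.** The closest work is Anonymous (2026), whose setting and stability recursion we use. Analyses of projected consensus (Hu & Deng, 2024) and intrinsic consensus (Nguyen & Uribe, 2026) also study a specified rule in a restricted region. We optimize over all rules and require the inequality on all configurations.

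**Nonexpansive means.** In Euclidean space, nonexpansiveness of nearest-point projection characterizes convex sets (Phelps, 1957). Nonexpansive barycenters exist in Hadamard spaces (Sturm, 2003). Their existence is equivalent to that of a conical bicombing (Basso, 2020, Theorem 2.6), which forces contractibility. Topological obstructions to continuous means are classical (Eckmann, 1954). These obstructions concern deterministic maps, and random projections bypass them with finite Lipschitz constants (Lee & Naor, 2005). We determine what randomization permits when the constant equals or approaches one. For finite metrics, related randomized operations appear as fractional polymorphisms (Hirai, 2016).

**Wasserstein rigidity.** Gehér et al. (2021), Lenze (2026), and the preprint arXiv:2612.25660 study rigidity of distance-preserving maps between spaces of measures. The last of these also proceeds through two-point measures. Our maps are only assumed nonexpansive, and on a convex set this class includes the map collapsing each measure to its mean. Our localization to metric segments is a version of Aliaga & Pernecká (2020, Lemma 4.3), proved here with a test function of the type used by Ivakhno et al. (2007).

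**Distance-dependent communication.** Random copying is the voter model (Holley & Liggett, 1975). Discounting distant neighbors is used in bounded-confidence dynamics (Hegselmann & Krause, 2002) and clipped gossip (He et al., 2022). We identify the discount that minimizes expansion. Mahabadi et al. (2018, Theorems 1.3–1.4) obtain a tight inverse-square logarithmic rate for extending near-isometries of the line. Our construction shares their idea of spreading a change over logarithmically many scales.

## 2 Problem, communication rules, and expansion

Let $\mathcal M$ be a connected, compact, smooth submanifold of a Euclidean space, without boundary and of positive dimension. The distance $d$ is either the ambient distance $\|x-y\|$ or the geodesic distance. Results hold for both unless one is specified.

Write $\tau>0$ for the reach of $\mathcal M$ and $\mathcal P$ for nearest-point projection. We use two standard facts. On points within distance $\delta<\tau$ of $\mathcal M$, the map $\mathcal P$ is $(1-\delta/\tau)^{-1}$-Lipschitz (Federer, 1959, Theorem 4.8). Unit-speed geodesics have ambient acceleration at most $1/\tau$ (Niyogi et al., 2008, Proposition 6.1).

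**Communication rules.** A configuration of $m\ge2$ agents is $X=(x_1,\dots,x_m)\in\mathcal M^m$. Its diameter is $D(X)=\max_{i,j}d(x_i,x_j)$.

**Definition (Rule and expansion).** *A rule is a jointly measurable random map $R:\mathcal M^m\to\mathcal M^m$ that fixes each configuration $(x,\dots,x)$ almost surely. Its expansion $\Lambda(R)$ is the least $\Lambda\in[1,\infty]$ such that, for all $X,X'$,*

$$\mathbb E\sum_i d\big(R_i(X),R_i(X')\big)\le\Lambda\sum_j d(x_j,x_j').\tag{2}$$

The two runs share the rule's randomness. A rule need not respect a graph or treat the agents symmetrically.

**Input and output laws.** Define

$$\mu_X=\frac1m\sum_j\delta_{x_j},\qquad \nu_X=\frac1m\sum_i\operatorname{Law}(R_i(X)).$$

Let $W_1$ be the least expected distance over all couplings of two laws. Then (2) gives

$$W_1(\nu_X,\nu_{X'})\le\frac{\Lambda(R)}m\sum_jd(x_j,x_j').\tag{3}$$

**Averaging at scale $r$.** Let $Q$ be nonnegative, symmetric, and doubly stochastic. For $0<r<\tau$, let $\Lambda_Q(r)$ be the infimum of $\Lambda(R)$ over rules satisfying

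$$R_i(X)=\mathcal P\Big(\sum_jQ_{ij}x_j\Big)\quad\text{for all }i\text{, whenever }D(X)\le r.\tag{4}$$

## 3 Rigidity of nonexpansive communication

We begin with rules that have no expansion.

**Theorem 1 (Nonexpansive rules copy).** *If $\Lambda(R)=1$, then $\nu_X=\mu_X$ for every $X$. In particular, every $R_i(X)$ belongs to $\{x_1,\dots,x_m\}$ almost surely.*

**How the proof uses the geometry.** When the agents occupy two points, nonexpansiveness confines the output to shortest paths between them. For geodesic distance, we move one point to the cut locus of the other, where competing shortest paths leave only the endpoints available. For ambient distance, an interior output for one pair forces an interior output for every pair, which would make $\mathcal M$ convex. Induction then handles arbitrary configurations (Appendices A.1–A.2).

**Comparison with convex constraints.** For ambient distance, the proof applies to every compact set that is neither convex nor contained in a line. Among compact sets not contained in a line, convexity is therefore necessary and sufficient for a nonexpansive rule to create new models.

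The sphere, the Stiefel manifold, and the Grassmann projectors each lie on a Euclidean sphere, so they contain no three collinear points. For them, the ambient-distance proof uses (2) only on configurations built from the entries of $X$. Copying is then forced even if (2) is required only inside arbitrarily small balls.

## 4 Optimal expansion through tapered averaging

By Theorem 1, a nearly nonexpansive rule must nearly copy at large distances. To satisfy (4), it must average at small distances. We interpolate by slowly reducing the weight of a neighbor as its distance grows.

For $A\subseteq\{1,\dots,m\}$, put $Q_{iA}=\sum_{j\in A}Q_{ij}$. Let $\vartheta(s)=\arcsin\sqrt{\min\{s,1-s\}}$, and define

$$\alpha_-=\max_A\Big(\frac1m\sum_i\vartheta(Q_{iA})^2\Big)^{1/2},\qquad \alpha_+=\arccos\sqrt{\min_iQ_{ii}}.$$

Assume $Q\ne I$. Set $S=\log(1/r)$ and $\kappa=\alpha_+/(S-2S^{3/4})$, with $r$ small enough that $0<\kappa<1$. Define a continuous angle $\psi$ by

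$$\psi(s)=\alpha_+\quad(s\le0),\qquad \psi'(s)=-\min\{\kappa,\sqrt\kappa\,\psi(s)\}\quad(s>0).$$

With $\phi(0)=0$, the *tapered rule* is

$$\phi(z)=\sin^2\!\Big(\psi\big(\log\tfrac{\|z\|}r\big)\Big)z,\qquad R_i(X)=\mathcal P\Big(x_i+\sum_{j\ne i}\frac{Q_{ij}}{\sin^2\alpha_+}\,\phi(x_j-x_i)\Big).\tag{5}$$

It is deterministic and uses one exchange with neighbors and one projection per agent.

**Theorem 2 (Least expansion of averaging).** *Let $\dim\mathcal M\ge2$ and $Q\ne I$. As $r\to0$,*

$$\frac{\alpha_-^2+o(1)}{2\log^2(1/r)}\le\Lambda_Q(r)-1\le\frac{\alpha_+^2+o(1)}{2\log^2(1/r)}.$$

*For small $r$, the tapered rule is defined on all of $\mathcal M^m$, satisfies (4), and obeys the upper bound.*

Let $J$ be the matrix with all entries $1/m$, and put $\sigma=\|Q-J\|_2$.

**Corollary 3 (Network constants).** *Let $\dim\mathcal M\ge2$.*

*(a) If $Q_{ii}=q\in[1/2,1)$ for all $i$ and the graph of nonzero off-diagonal entries is bipartite, then*

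$$\Lambda_Q(r)=1+\frac{\arccos^2\sqrt q+o(1)}{2\log^2(1/r)}.$$

*(b) If $\sigma<1$, every limit point of $(\Lambda_Q(r)-1)\log^2(1/r)$ as $r\to0$ lies in $[(1-\sigma^2)/16,\ \pi^2/8]$.*

Part (a) with $q=1/2$ gives $\pi^2/32$ for even lazy rings, lazy hypercubes, and pairwise averaging along a perfect matching. Neither curvature nor the embedding affects this constant. The lower bound uses (4) only up to an error $o(r)$, so it also covers intrinsic means and retraction-based averaging with the same weights.

**Proof mechanism.** Consider clusters at $x,y$ in the plane and an output $x+\lambda(y-x)$, where $\lambda=\sin^2\psi$ depends on $\log\|y-x\|$. Moving a cluster obliquely to the segment deflects the output sideways. The worst angle is $45^\circ$. To second order, the costs of moving the two clusters add up to

$$\frac{(\lambda')^2}{8\lambda(1-\lambda)}=\frac{(\psi')^2}2.$$

The angle must travel from its averaging value to a copying value over a logarithmic range of length about $\log(1/r)$, which suggests the formula. A general rule may be random, leave the segment, and vary over $\mathcal M$. Appendices A.4–A.5 handle these possibilities by averaging over tangent frames and proving a finite-difference inequality for the output law.

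### 4.1 The role of dimension

The deflection above needs a second tangent direction. The dimension hypothesis in Theorem 2 cannot be dropped.

**Proposition 4 (The circle).** *On the unit circle with geodesic distance, let $m=2$ and $Q=J$. For $0<r<1$,*

$$\frac r{2\pi-r}\le\Lambda_Q(r)-1\le\frac r{\pi-r}.$$

## 5 Consequences for stability and generalization

Use ambient distance, and give each agent $n$ samples, with $N=mn$. Suppose each loss $\ell(\cdot,z)$ is $L_0$-Lipschitz, and its Riemannian gradient has norm at most $G$ and is $L_g$-Lipschitz as an ambient vector field. From a common fixed initialization, iterate

$$\widetilde x_i^t=\mathcal P(x_i^t-\eta_tg_i^t),\qquad X^{t+1}=R^t(\widetilde X^t).\tag{6}$$

Here $g_i^t$ is the gradient at $x_i^t$ for a fresh uniform local sample, the steps $0\le\eta_t\le\tau/G$ are deterministic, and the data-independent rules $R^t$ use fresh randomness. The output is the model of a uniformly chosen agent at time $T$.

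Uniform expected stability is the largest expected absolute change in the output's loss on a test example when one training sample is replaced and all randomness is shared. For i.i.d. data, it bounds the absolute expected generalization gap (Hardt et al., 2016). The Euclidean reference bound is

$$\varepsilon_{\mathrm E}(T)=\frac{2L_0G}N\sum_{s<T}\eta_s\prod_{t=s+1}^{T-1}(1+\eta_tL_g).$$

**Corollary 5 (Stability and loss of variance reduction).** *The output of (6) has uniform expected stability at most*

$$\Big(\prod_{t<T}\Lambda(R^t)\Big)\exp\Big(\frac{G^2}{\tau^2}\sum_{t<T}\eta_t^2\Big)\,\varepsilon_{\mathrm E}(T).\tag{7}$$

*If every $\Lambda(R^t)=1$ and the local datasets are identical, the output has exactly the law of single-machine projected SGD with batch size one.*

For random copying, (7) needs no spectral gap and has no consensus terms. The second assertion shows that every exactly nonexpansive rule pays for this by giving up variance reduction in the local models.

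Averaging has a different cost. Gradient steps separate agents by order $\eta$. If $\dim\mathcal M\ge2$ and $\sigma<1$, a rule satisfying (4) at that scale has expansion $1+\Omega(1/\log^2(1/\eta))$. For $\eta=T^{-1/2}$, the product in (7) is then $\exp(\Omega(T/\log^2T))$, whereas the geometric factor of Anonymous (2026) stays bounded. Thus no redesign of the rule away from consensus can replace the consensus estimates in that recursion. This conclusion concerns the one-round inequality (2). It is not a lower bound on the generalization gap.

## 6 Conclusion

On a compact manifold without boundary, nonexpansive communication can only copy. In dimension at least two, averaging at scale $r$ costs an excess expansion of order $1/\log^2(1/r)$, and tapered averaging attains this order. It also attains the leading constant on the networks of Corollary 3(a). We leave that constant open for other networks, including exact averaging among three or more agents.

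## A Complete proofs

Write $[x,y]=\{u\in\mathcal M:d(x,u)+d(u,y)=d(x,y)\}$ for the metric segment. Applied to random variables, $W_1$ denotes the distance between their laws.

### A.1 Configurations with two values

Fix a set $A$ of agents and put $p=|A|/m$. Let $\nu_{x,y}$ be $\nu_X$ for the configuration equal to $y$ on $A$ and to $x$ elsewhere. By (3),

$$\nu_{x,x}=\delta_x,\qquad W_1(\nu_{x,y},\nu_{x',y'})\le\Lambda\big[(1-p)d(x,x')+p\,d(y,y')\big].\tag{8}$$

**Lemma 6 (Two-point rigidity).** *Any family of probability measures satisfying (8) with $\Lambda=1$ has $\nu_{x,y}=(1-p)\delta_x+p\delta_y$.*

*Proof.* Let $u\sim\nu_{x,y}$. Comparison with $\nu_{x,x}$ and $\nu_{y,y}$ gives $\mathbb E\,d(x,u)\le p\,d(x,y)$ and $\mathbb E\,d(u,y)\le(1-p)d(x,y)$. The triangle inequality forces equality in both, so

$$u\in[x,y]\ \text{almost surely},\qquad \mathbb E\,d(x,u)=p\,d(x,y).\tag{9}$$

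The claimed formula therefore holds whenever $\nu_{x,y}$ is supported on $\{x,y\}$.

*Ambient distance.* We use only that $\mathcal M$ is compact, nonconvex, and not contained in a line. For $x\ne y$, write $u=x+\lambda(y-x)$. By (9), the law $\pi_{x,y}$ of $\lambda$ is supported on $[0,1]$ and has mean $p$.

Suppose $x,y,y'$ are not collinear, and couple $\nu_{x,y}$ and $\nu_{x,y'}$ optimally. The displacement $V=\lambda'(y'-x)-\lambda(y-x)$ satisfies

$$\mathbb EV=p(y'-y),\qquad \mathbb E\|V\|\le p\|y'-y\|.$$

Hence $V$ is almost surely a multiple of $y'-y$. Linear independence of $y-x$ and $y'-x$ gives $\lambda=\lambda'$, so $\pi_{x,y}=\pi_{x,y'}$. For collinear triples, the same equality follows by passing through a point off their line. Exchanging the roles of the endpoints shows that $\pi_{x,y}$ is also independent of $x$. It is therefore a single law $\pi$.

If its support contains some $s\in(0,1)$, then $(1-s)x+sy\in\mathcal M$ for all $x,y\in\mathcal M$. But a closed nonconvex set contains two points whose open segment misses the set. Thus $\pi$ is supported on $\{0,1\}$.

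*Geodesic distance.* First suppose two distinct minimizing geodesics $\gamma_1,\gamma_2$ join $x$ to $y$. An interior point $y'$ of $\gamma_k$ has a unique minimizing geodesic to $x$, so (9) places $\nu_{x,y'}$ on $\gamma_k$. Letting $y'\to y$ along each geodesic places $\nu_{x,y}$ on $\gamma_1\cap\gamma_2=\{x,y\}$.

Bishop (1977) proves that, in a complete Riemannian manifold, the points joined to $x$ by at least two minimizing geodesics are dense in the cut locus of $x$. By continuity, the lemma holds for every cut point of $x$.

Now let $y\ne x$ be arbitrary. By compactness, a minimizing geodesic from $x$ to $y$ extends to a cut point $c$ with $d(x,c)=d(x,y)+d(y,c)$. Couple $u\sim\nu_{x,y}$ and $u'\sim\nu_{x,c}$ optimally. Equations (8)–(9) give

$$\mathbb E\,d(u,u')\le p\,d(y,c)=\mathbb E[d(x,u')-d(x,u)].$$

Thus $d(x,u')=d(x,u)+d(u,u')$ almost surely, and $u'=x$ implies $u=x$. Consequently $\nu_{x,y}(\{x\})\ge1-p$. Exchanging the endpoints gives $\nu_{x,y}(\{y\})\ge p$. □

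### A.2 Arbitrary configurations

*Proof of Theorem 1.* We induct on the number of distinct entries of $X$. Lemma 6 covers at most two. Suppose there are at least three, and choose distinct entries $x,y$, with masses $a,b$ under $\mu_X$. Form $X^x$ by replacing every $y$ with $x$, and $X^y$ by replacing every $x$ with $y$. The induction hypothesis and (3) yield

$$W_1(\nu_X,\mu_{X^x})\le b\,d(x,y),\qquad W_1(\nu_X,\mu_{X^y})\le a\,d(x,y).\tag{10}$$

Set $s(u)=d(x,u)+d(u,y)$ and $f(u)=d(x,y)\,d(x,u)/s(u)$. The triangle inequality gives

$$|d(x,u)d(u',y)-d(x,u')d(u,y)|\le\min\{s(u),s(u')\}\,d(u,u'),$$

and hence

$$|f(u)-f(u')|\le\frac{d(x,y)}{\max\{s(u),s(u')\}}\,d(u,u').\tag{11}$$

In particular, $f$ is 1-Lipschitz. Since $f(y)-f(x)=d(x,y)$, the second bound in (10) implies

$$\int f\,d\nu_X\ge\int f\,d\mu_{X^y}-a\,d(x,y)=\int f\,d\mu_{X^x}+b\,d(x,y).$$

By the first bound in (10), an optimal coupling $(u,u')$ of $\nu_X$ and $\mu_{X^x}$ must satisfy $f(u)-f(u')=d(u,u')$ almost surely. By (11), either $u=u'$ or both points lie in $[x,y]$. Thus $\nu_X=\mu_{X^x}=\mu_X$ outside $[x,y]$.

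Apply this to each pair among three distinct entries $x,y,z$. The signed measure $\nu_X-\mu_X$ is concentrated on

$$K=[x,y]\cap[y,z]\cap[x,z].$$

If $u\in K\setminus\{x,y,z\}$, the initial unit directions of shortest paths from $u$ to $x,y,z$ would be pairwise opposite, which is impossible. (For ambient distance these paths are straight segments.) Nor can $K$ contain two of the three points: $x\in[y,z]$ gives $d(y,z)>d(x,z)$, while $y\in[x,z]$ gives the reverse. Hence $K$ has at most one point. Since $\nu_X-\mu_X$ has total mass zero, it vanishes. □

### A.3 Expansion of the tapered rule

**Lemma 7 (One edge).** *Let $K_\kappa=\big(1+\kappa^2/(1-\sqrt\kappa)\big)^{1/2}$. For all ambient vectors $z,v$, the increment $w=\phi(z+v)-\phi(z)$ satisfies $\|w\|+\|v-w\|\le K_\kappa\|v\|$.*

*Proof.* The map $\phi$ is Lipschitz, and it is $C^1$ off the sphere $\|z\|=r$, which meets any segment in at most two points. By integration, it suffices to prove $\|D\phi(z)v\|+\|v-D\phi(z)v\|\le K_\kappa$ for unit $v$. For $\|z\|<r$, the left side equals one.

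For $\|z\|>r$, let $\beta=\sin^2\psi$, evaluated at $\log(\|z\|/r)$, and put $\theta=\beta+\beta'/2$. Then

$$D\phi(z)=\theta I+\frac{\beta'}2\Big(\frac{2zz^\top}{\|z\|^2}-I\Big).$$

The matrix in parentheses is orthogonal, so $D\phi(z)v=\theta v+b$ with $\|b\|=|\psi'|\sin\psi\cos\psi$. The inequalities $|\psi'|\le\sqrt\kappa\,\psi$ and $\psi\cos\psi\le\sin\psi$ give $0<(1-\sqrt\kappa)\beta\le\theta\le\beta<1$. Using also $|\psi'|\le\kappa$,

$$\|b\|^2\le\kappa^2\beta(1-\beta)\le\frac{\kappa^2}{1-\sqrt\kappa}\,\theta(1-\theta).$$

Cauchy–Schwarz now yields

$$\big(\|\theta v+b\|+\|(1-\theta)v-b\|\big)^2\le\frac{\|\theta v+b\|^2}\theta+\frac{\|(1-\theta)v-b\|^2}{1-\theta}=1+\frac{\|b\|^2}{\theta(1-\theta)}\le K_\kappa^2.\qquad\square$$

*Proof of the upper bound in Theorem 2.* Let $Y_i$ be the argument of $\mathcal P$ in (5). If $D(X)\le r$, then $Y_i=\sum_jQ_{ij}x_j$, so (4) holds.

Move only agent $k$, by a vector $v$. For $j\ne k$, put $c_j=Q_{kj}/\sin^2\alpha_+$ and $w_j=\phi(x_k+v-x_j)-\phi(x_k-x_j)$. Then $\sum_{j\ne k}c_j\le1$. Since $Q$ is symmetric and $\phi$ is odd, $Y_j$ changes by $c_jw_j$ and $Y_k$ changes by $v-\sum_{j\ne k}c_jw_j$. By Lemma 7, the sum of the norms of these changes is at most

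$$\sum_{j\ne k}c_j\big(\|w_j\|+\|v-w_j\|\big)+\Big(1-\sum_{j\ne k}c_j\Big)\|v\|\le K_\kappa\|v\|.$$

Moving the agents one at a time gives $\sum_i\|Y_i-Y_i'\|\le K_\kappa\sum_j\|x_j-x_j'\|$.

It remains to control projection. The angle $\psi$ decreases at rate $\kappa$ while it exceeds $\sqrt\kappa$, so $\psi(S-2S^{3/4})\le\sqrt\kappa$. Thereafter $\psi'=-\sqrt\kappa\,\psi$. Thus $\psi(s)\le e^{-\sqrt\kappa S^{3/4}}$ for $s\ge S-S^{3/4}$, which corresponds to $\|z\|\ge e^{-S^{3/4}}$. Therefore

$$\|Y_i-x_i\|\le\delta:=\max\big\{e^{-S^{3/4}},\ \operatorname{diam}(\mathcal M)\,e^{-2\sqrt\kappa S^{3/4}}\big\}=o(S^{-2}).$$

For small $r$ we have $\delta<\tau$, so all projections are defined. For ambient distance,

$$\Lambda(R)\le\frac{K_\kappa}{1-\delta/\tau}=1+\frac{\alpha_+^2+o(1)}{2S^2}.$$

For geodesic distance, join each $x_j$ to $x_j'$ by a minimizing geodesic and apply the ambient inequality along successively finer partitions. The total length of the output curves is at most the same constant times $\sum_jd(x_j,x_j')$. □

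### A.4 A comparison between adjacent scales

For $\lambda\in\mathbb C$, let $\widehat\lambda$ be its nearest point in $[0,1]$. Call a compactly supported $C^2$ function $h:\mathbb R\to\mathbb R$ *admissible* if

$$h(0)=h(1)=0,\qquad s(1-s)h'(s)^2\le h(s)\quad(0\le s\le1).$$

For a complex random variable $\lambda$, put $H(\lambda)=\mathbb Eh(\widehat\lambda)\ge0$.

**Lemma 8 (Planar comparison).** *Fix an admissible $h$ and an integer $k\ge1$, and let $\zeta=1+1/(k(1+\mathrm i))$. Let $0<e\le1$. Suppose $\lambda,\lambda'$ have conjugation-invariant laws and satisfy*

$$\mathbb E(|\lambda|+|1-\lambda|)\le1+e,\qquad \mathbb E(|\lambda'|+|1-\lambda'|)\le1+e,\tag{12}$$

$$W_1(\lambda,\zeta\lambda')+W_1\big(1-\lambda,\zeta(1-\lambda')\big)\le(1+e)|\zeta-1|.\tag{13}$$

*Then, with $C$ depending only on $h$ and $k$,*

$$|H(\lambda)-H(\lambda')|\le\frac{\sqrt{2e}}k\sqrt{H(\lambda')+C\sqrt e}+Ce.$$

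*Proof. Step 1: deviations from the segment.* Write $\lambda=a+\mathrm ib$ and $\lambda'=a'+\mathrm ib'$. The quantity $|\lambda|+|1-\lambda|-1$ is at least $2|a-\widehat\lambda|$. It is also at least $|1+2\mathrm ib|-1\ge\min\{b^2,|b|\}$. Hence (12) gives

$$\mathbb E|a-\widehat\lambda|\le e,\qquad \mathbb E\min\{b^2,|b|\}\le e,\qquad \mathbb E|b|\le2\sqrt e.\tag{14}$$

Let $f:\mathbb R\to\mathbb R$ have bounded first and second derivatives, and allow $C$ to depend on these bounds. For $|c|\le2$,

$$|f(a+cb)+f(a-cb)-2f(a)|\le C\min\{b^2,|b|\}.$$

Conjugation invariance and (14) therefore imply

$$|\mathbb Ef(a+cb)-\mathbb Ef(\widehat\lambda)|\le Ce.\tag{15}$$

Both (14) and (15) also hold for $\lambda'$.

*Step 2: sideways displacement.* Choose an optimal coupling separately for each term of (13). On the respective probability spaces, define

$$Z_1=\frac{\zeta\lambda'-\lambda}{\zeta-1},\qquad Z_2=\frac{\zeta(1-\lambda')-(1-\lambda)}{\zeta-1}.$$

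Then $\mathbb EZ_1+\mathbb EZ_2=1$ and $\mathbb E|Z_1|+\mathbb E|Z_2|\le1+e$. The nonnegative numbers $e_j=\mathbb E(|Z_j|-\operatorname{Re}Z_j)$ thus satisfy $e_1+e_2\le e$.

Work with the first coupling. Since $(\operatorname{Im}z)^2\le2|z|(|z|-\operatorname{Re}z)$, every bounded real random variable $B$ satisfies

$$\mathbb E|B\operatorname{Im}Z_1|\le\sqrt{2e_1}\sqrt{\mathbb E\,B^2|Z_1|}.\tag{16}$$

In particular, $\mathbb E|\operatorname{Im}Z_1|\le2\sqrt e$. Put $\xi=a+b$ and $\xi'=a'+(1+1/k)b'$. Direct calculation gives

$$Z_1=\lambda'+k(1+\mathrm i)(\lambda'-\lambda),\qquad \operatorname{Im}Z_1=k(\xi'-\xi).$$

Together with (14), the second identity gives $\mathbb E|\lambda'-\lambda|\le C\sqrt e$. With $s=\widehat{\lambda'}$, it follows that

$$\mathbb E\big(|Z_1-s|+|\xi-s|+|\xi'-s|\big)\le C\sqrt e.\tag{17}$$

*Step 3: test functions.* We have $f(\xi')-f(\xi)=B\operatorname{Im}Z_1/k$, where $B=\int_0^1f'(\xi+t(\xi'-\xi))\,dt$. Because $f'$ is bounded and Lipschitz, (17) gives

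$$\mathbb E\,B^2|Z_1|\le\mathbb E\,sf'(s)^2+C\sqrt e.$$

Equations (15)–(16) now yield

$$|\mathbb Ef(\widehat\lambda)-\mathbb Ef(\widehat{\lambda'})|\le\frac{\sqrt{2e_1}}k\sqrt{\mathbb E\,sf'(s)^2+C\sqrt e}+Ce.\tag{18}$$

Apply the same argument to $1-\lambda$, $1-\lambda'$, and $f(1-\cdot)$, using the second coupling. This gives

$$|\mathbb Ef(\widehat\lambda)-\mathbb Ef(\widehat{\lambda'})|\le\frac{\sqrt{2e_2}}k\sqrt{\mathbb E(1-s)f'(s)^2+C\sqrt e}+Ce.\tag{19}$$

Split $h=f_1+f_2$, where $f_1'(s)=(1-s)h'(s)$ and $f_2'(s)=sh'(s)$. Use (18) for $f_1$ and (19) for $f_2$. Since

$$sf_1'(s)^2+(1-s)f_2'(s)^2=s(1-s)h'(s)^2\le h(s),$$

Cauchy–Schwarz and $e_1+e_2\le e$ finish the proof. □

### A.5 The lower bound on a manifold

*Proof of the lower bound in Theorem 2.* Let $c=\liminf_{r\to0}(\Lambda_Q(r)-1)\log^2(1/r)$, which is finite by Appendix A.3. Choose a sequence $r\to0$ and rules satisfying (4), with expansions $1+\epsilon\le2$, such that $\epsilon\log^2(1/r)\to c$. Fix $A$ and form the families $\nu_{x,y}$ in (8).

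Fix also an admissible $h$, an integer $k\ge1$, and $\beta>0$. Take $\zeta$ from Lemma 8, so that $1<|\zeta|<2$. Constants may depend on these fixed choices and on $\mathcal M$, but not on the rule or on any scale.

*Step 1: reduction to the plane.* Draw $x$ from normalized volume on $\mathcal M$, and draw a uniform orthonormal pair $(v,w)$ in $T_x\mathcal M$. This is where we use $\dim\mathcal M\ge2$. Let $U(a+\mathrm ib)=av+bw$. Its real adjoint $U^*z=\langle z,v\rangle+\mathrm i\langle z,w\rangle$ is 1-Lipschitz. For small $\rho>0$, put $y=\exp_x(\rho v)$, draw $u\sim\nu_{x,y}$, and define

$$\lambda_\rho=U^*(u-x)/\rho.$$

Replacing $w$ by $-w$ shows that this law is conjugation invariant. By (8), $\mathbb E(\|u-x\|+\|u-y\|)\le(1+\epsilon)\rho$. Since $y=x+\rho v+O(\rho^2)$,

$$\mathbb E(|\lambda_\rho|+|1-\lambda_\rho|)\le1+\epsilon+C\rho.\tag{20}$$

Next put $y'=\exp_x(\rho U\zeta)$ and draw $u'\sim\nu_{x,y'}$. Rotating $(v,w)$ through $\arg\zeta$ preserves the law of the frame, so $U^*(u'-x)/\rho$ has the law of $\zeta\lambda_{|\zeta|\rho}$. Also $d(y,y')\le\rho|\zeta-1|+C\rho^2$. Applying (8) for each frame and averaging gives

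$$W_1(\lambda_\rho,\zeta\lambda_{|\zeta|\rho})\le(1+\epsilon)p|\zeta-1|+C\rho.\tag{21}$$

Define $\widetilde\lambda_\rho$ in the same way from the reversed family $\widetilde\nu_{x,y}=\nu_{y,x}$. It satisfies (21) with $1-p$ in place of $p$. Let $v_\rho,w_\rho$ be the parallel transports of $v,w$ along the geodesic from $x$ to $y$. The geodesic flow preserves Liouville measure and parallel transport is an isometry, so $(y,-v_\rho,-w_\rho)$ has the law of $(x,v,w)$. Since $\exp_y(-\rho v_\rho)=x$, the variable $\widetilde\lambda_\rho$ has the law of

$$\big(\langle y-u,v_\rho\rangle+\mathrm i\langle y-u,w_\rho\rangle\big)/\rho,\qquad u\sim\nu_{x,y}.$$

The bounds $\|v_\rho-v\|+\|w_\rho-w\|\le C\rho$ and $\mathbb E\|y-u\|\le2\rho$ give $W_1(\widetilde\lambda_\rho,1-\lambda_\rho)\le C\rho$. Hence

$$W_1\big(1-\lambda_\rho,\zeta(1-\lambda_{|\zeta|\rho})\big)\le(1+\epsilon)(1-p)|\zeta-1|+C\rho.\tag{22}$$

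By (20)–(22), Lemma 8 applies to $\lambda_\rho$ and $\lambda_{|\zeta|\rho}$ with $e=\epsilon+C\rho$.

*Step 2: the smallest and largest scales.* Fix a small $\rho_*\in(0,1)$. Put $\rho_j=r|\zeta|^j$ and $H_j=H(\lambda_{\rho_j})$, and let $j_*$ be the largest index with $\rho_{j_*}\le\rho_*$.

At scale $r$, condition (4) applies. The point $x+Q_{iA}(y-x)$ is within $O(r^2)$ of $\exp_x(Q_{iA}rv)\in\mathcal M$, so its projection is $x+Q_{iA}rv+O(r^2)$. Thus

$$H_0\longrightarrow\frac1m\sum_ih(Q_{iA}).\tag{23}$$

The families $\nu_{x,y}$ are uniformly Lipschitz maps from $\mathcal M^2$ into the $W_1$-compact space of probability measures on $\mathcal M$. Every uniform limit satisfies (8) with $\Lambda=1$. By Arzelà–Ascoli and Lemma 6, they converge uniformly to $(1-p)\delta_x+p\delta_y$. Since $\rho_{j_*}\ge\rho_*/2$ and $h(0)=h(1)=0$,

$$\limsup_{r\to0}H_{j_*}\le C\rho_*.\tag{24}$$

*Step 3: summation over scales.* Put $\epsilon_j=\epsilon+C\rho_j$. For sufficiently small $\rho_*$ and $r$, the term $C\sqrt{\epsilon_j}$ in Lemma 8 is at most $\beta$ for all $j<j_*$. Concavity of the square root gives

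$$\sqrt{H_j+\beta}-\sqrt{H_{j+1}+\beta}\le\frac{|H_j-H_{j+1}|}{2\sqrt{H_{j+1}+\beta}}\le\frac{\sqrt{2\epsilon_j}}{2k}+C\epsilon_j.$$

The scales form a geometric sequence, so summation yields

$$\sqrt{H_0+\beta}-\sqrt{H_{j_*}+\beta}\le j_*\Big(\frac{\sqrt{2\epsilon}}{2k}+C\epsilon\Big)+C\sqrt{\rho_*}.$$

Here $j_*\le\log(1/r)/\log|\zeta|$, and therefore $j_*\epsilon\to0$. Let $r\to0$, then $\rho_*\to0$, then $\beta\to0$. Equations (23)–(24) give

$$\Big(\frac1m\sum_ih(Q_{iA})\Big)^{1/2}\le\frac{\sqrt{2c}}{2k\log|\zeta|}.$$

As $k\to\infty$, we have $2k\log|\zeta|=k\log\big(1+\frac1k+\frac1{2k^2}\big)\to1$. Thus $m^{-1}\sum_ih(Q_{iA})\le2c$ for every admissible $h$.

*Step 4: choice of $h$.* Let $\chi$ be smooth on $[0,\pi/4]$, equal to the identity near zero, constant near $\pi/4$, and such that $0\le\chi'\le1$. Set $h(s)=\chi(\vartheta(s))^2$. Because $(\arcsin\sqrt s)^2$ is analytic at zero, $h$ extends to a smooth compactly supported function on $\mathbb R$. It is admissible, since

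$$s(1-s)h'(s)^2=\chi(\vartheta(s))^2\chi'(\vartheta(s))^2\le h(s).$$

Such functions $\chi$ approximate the identity uniformly. Hence $m^{-1}\sum_i\vartheta(Q_{iA})^2\le2c$. Maximizing over $A$ proves $c\ge\alpha_-^2/2$. □

### A.6 Network constants, the circle, and stability

*Proof of Corollary 3.* For (a), let $A$ be one side of the bipartition. Every $Q_{iA}$ equals $q$ or $1-q$, so $\vartheta(Q_{iA})=\arccos\sqrt q=\alpha_+$. The bounds of Theorem 2 then coincide.

For (b), use $\vartheta(s)^2\ge s(1-s)$ and choose $A$ uniformly among all subsets. Each $Q_{iA}$ has mean $1/2$ and variance $\frac14\sum_jQ_{ij}^2$. Since $\|Q\|_F^2\le1+(m-1)\sigma^2$,

$$\alpha_-^2\ge\frac14\Big(1-\frac{\|Q\|_F^2}m\Big)\ge\frac14\Big(1-\frac1m\Big)(1-\sigma^2)\ge\frac{1-\sigma^2}8.$$

Finally, $\alpha_+\le\pi/2$. □

*Proof of Proposition 4.* Use angles modulo $2\pi$. By (4), the configuration $(-r/2,r/2)$ maps to $(0,0)$, while $(\pi,\pi)$ is fixed. Inequality (2) gives $2\pi\le\Lambda(2\pi-r)$, which is the lower bound.

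For the upper bound, let $g$ be odd and $2\pi$-periodic, equal to the identity on $[0,r]$, and affine on $[r,\pi]$ with $g(\pi)=0$. The rule

$$R(x_1,x_2)=\Big(x_1+\tfrac12g(x_2-x_1),\ x_2-\tfrac12g(x_2-x_1)\Big)$$

satisfies (4). Moving one input at unit speed moves the outputs at total speed $|g'|/2+|1-g'/2|\le1+r/(\pi-r)$ almost everywhere. Integrating along shortest arcs proves the bound. □

*Proof of Corollary 5.* Comparison with $\exp_x(-\eta_tg)$ shows that $x-\eta_tg$ is within $\eta_t^2G^2/(2\tau)\le\tau/2$ of $\mathcal M$. Projection on such points has Lipschitz constant at most $\exp(\eta_t^2G^2/\tau^2)$.

For coupled runs on neighboring datasets, let $\Delta_t=\mathbb E\,m^{-1}\sum_i\|x_i^t-x_i'^t\|$. The replaced sample is drawn with probability $1/n$ at one agent and changes its gradient at a fixed point by at most $2G$. Gradient regularity and (2) give

$$\Delta_{t+1}\le\Lambda(R^t)\,e^{\eta_t^2G^2/\tau^2}\Big[(1+\eta_tL_g)\Delta_t+\frac{2\eta_tG}N\Big],\qquad\Delta_0=0.$$

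The output has stability at most $L_0\Delta_T$, and unrolling proves (7).

Now suppose the local datasets are identical. Let $K_t$ be the transition kernel of one projected stochastic gradient step, and let $\pi_t=\mathbb E\mu_{X^t}$ be the law of a uniformly chosen agent's model. If $\Lambda(R^t)=1$, Theorem 1 gives

$$\pi_{t+1}=\mathbb E\nu_{\widetilde X^t}=\mathbb E\mu_{\widetilde X^t}=\pi_tK_t.$$

This is the recursion for the law of single-machine projected SGD, with the same initial condition. □
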